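# Additive Degree Guarantees for Minimum-Cost Directed Network Design

Claude

*Autonomous unpublished manuscript*

#### Abstract

We give deterministic polynomial-time algorithms for directed network design with non-negative arc costs and integer out-degree bounds $b_v$. The bounds are exceeded only by an additive constant. The cost is compared with the value of the natural LP relaxation, which is assumed feasible. For graphs on $n$ vertices we show the following.

1. **Minimum cost arborescences.** We find an arborescence with out-degrees at most $b_v+3$ and cost $O(\log n/\log\log n)$ times the LP value. The $+2$ theorem of Bansal, Khandekar and Nagarajan [1] ignores costs. Their weighted theorem gives additive degree error only with a cost factor of order $\max_v b_v$.
2. **The integrality gap.** For every constant additive error, a cost factor of $\Omega(\log n/\log\log n)$ is necessary against this LP. So the factor above is asymptotically tight.
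3. **Intersecting supermodular requirements.** For requirements at most $k$, we find a solution with out-degrees at most $b_v+4$ and cost $O(k+\log n)$ times the LP value. This covers packings of $k$ arc-disjoint arborescences. In [1], error $+4$ is obtained only without costs, though for in-degrees as well.

Both algorithms add one step to iterative rounding. The step buys a detour around one nearly integral arc, and uses the degree this saves to round up many other arcs with the same tail.

## 1 Introduction

For spanning trees in undirected graphs, edge costs do not make degree bounds harder to meet. Fürer and Raghavachari [5] approximated the minimum possible maximum degree to within one. Goemans [6] obtained optimal cost with additive error two. Singh and Lau [12] reduced the error to one, using the iterative rounding method of Jain [9].

###1.1 Directed network design with costs and degree bounds

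In directed graphs, costs do make a difference. Let $G=(V,E)$ be a digraph on $n$ vertices, with costs $c_e\ge0$ and integer out-degree bounds $b_v\ge 0$. Let $f$ be an integer-valued function on the non-empty subsets of $V$. It is *intersecting supermodular* if $f(X)+f(Y)\le f(X\cap Y)+f(X\cup Y)$ whenever $X\cap Y\neq\emptyset$. An arc set is *$f$-connected* if at least $f(X)$ of its arcs enter each $X$.

We write FRAC for the value of the relaxation

$$
\min\ \sum_e c_ex_e\quad\text{s.t.}\quad x(\delta^-(X))\ge f(X)\ \ \forall X\ne\emptyset,\qquad x(\delta^+(v))\le b_v\ \ \forall v,\qquad 0\le x\le1. \tag{1}
$$

Spanning arborescences rooted at $r$ correspond to $f(X)=1$ for $r\notin X$ and $f(X)=0$ otherwise. If (1) is infeasible then so is the instance, so we assume throughout that it is feasible.

### 1.2 Our results and previous work

**Minimum cost degree bounded arborescences.** Lau et al. [10] approximated the cost and the degrees within constant factors. Bansal, Khandekar and Nagarajan [1] obtained out-degrees $b_v+2$ in the absence of costs. With costs, they obtained out-degrees $\lceil b_v/(1-\epsilon)\rceil+4$ at cost $\mathrm{FRAC}/\epsilon$, for $0<\epsilon\le\frac12$. Nutov [11] lowered the term $4$ to $3$. Fukunaga, Nutov and Ravi [4] obtained out-degrees $2b_v+1$ at cost $2\cdot\mathrm{FRAC}$. For the more general directed Steiner tree problem, Guo et al. [8] lose polylogarithmic factors in both cost and degree, in quasi-polynomial time.

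To make the trade-off of [1, 11] additive, one must take $1/\epsilon$ of order $\max_v b_v$. This can be linear in $n$. We remove the dependence on the bounds.

**Theorem 1** *There is a polynomial-time algorithm that finds an arborescence rooted at $r$ with out-degrees at most $b_v+3$ and cost $O(\log n/\log\log n)\cdot\mathrm{FRAC}$. Out-degrees at most $b_v+2$ can be obtained in polynomial time at cost at most $n\cdot \mathrm{FRAC}$.*

The second statement adds a cost guarantee to the $+2$ theorem of [1]. We do not obtain a polylogarithmic factor with error $+2$. The factor in the first statement is the best that (1) allows.

**Theorem 2** *For every fixed integer $C\ge0$ there are arbitrarily large instances with $\mathrm{FRAC}>0$ in which every arborescence with out-degrees at most $b_v+C$ costs $\Omega(\log n/\log\log n)\cdot\mathrm{FRAC}$.*

The construction is that of [1], and we only choose its parameters. The report version of [1] remarks that the construction gives $\Omega(\log n)$. Theorem 1 shows that the remark needs the denominator $\log\log n$.

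**Intersecting supermodular requirements.** The weighted results of [1, 4, 11] hold for every intersecting supermodular $f$. Without costs, the additive error is $+4$ in [1] and $+3$ in [11]. We obtain an additive guarantee with costs, for out-degree bounds.

**Theorem 3** *Let $f$ be intersecting supermodular, given by a value oracle, with $f\le k$ for some $k\ge1$. There is a polynomial-time algorithm that finds an $f$-connected arc set with out-degrees at most $b_v+4$ and cost $O(k+\log n)\cdot\mathrm{FRAC}$.*

Take $f(X)=k$ for $r\notin X$ and $f(X)=0$ otherwise. By Edmonds' theorem [2], the output then contains $k$ arc-disjoint arborescences. Their total out-degree at $v$ is at most $b_v+4$, however large $k$ is.

### 1.3 Our approach

We follow the iterative scheme of [1, 10, 12]. An arc whose tail is unconstrained is bought once its value reaches $\epsilon$. A degree bound is dropped once few arcs remain at its vertex.

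**The obstacle created by costs.** The scheme can stall at a vertex $w$ with many arcs of value $1-\theta$, where $\theta$ is tiny. Rounding them all up causes the multiplicative error in [1]. Buying the arcs that carry the missing flow $\theta$ is too expensive.

We take a bundle of such arcs at $w$ whose values of $\theta$ sum to a constant, and buy a detour for just one of them. That arc can then be lowered by a constant. This makes room to round up the rest of the bundle without raising the fractional degree of $w$.

A detour is useless if its starting point can only be reached through the arc it replaces. We show that few arcs have this defect by writing the LP solution as an average of integral solutions.

For arborescences, each detour is charged to regions that are then merged into a much larger region, as in union by size. For general $f$, one extra LP constraint limits the number of detours in each of $O(\log n)$ phases. The inequalities (4) and (6) below adapt the counting arguments of [1, 11].

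### 1.4 Preliminaries

Both algorithms maintain a set $F$ of *bought* arcs, a set $E'$ of undecided arcs, and a set $W$ of vertices whose bounds are still enforced. Initially $F=\emptyset$, $E'=E$ and $W=V$. Unless subscripted, $\delta^-$ and $\delta^+$ refer to $E'$.

An arc of $E'$ is a *$W$-arc* if its tail is in $W$, and *ordinary* otherwise. These arcs form the sets $E_W$ and $E_O$. The residual polytope $P(E',F,W)$ consists of the $x\in[0,1]^{E'}$ with

$$
s(X):=x(\delta^-(X))+|\delta_F^-(X)|-f(X)\ge0\quad\forall X\neq\emptyset,\qquad x(\delta^+(w))+|\delta_F^+(w)|\le b_w\quad\forall w\in W .
$$

We can optimize over it in polynomial time, by the ellipsoid method and submodular minimization [7]. Given parameters $\epsilon$ and $\beta$ and a basic solution $x$, the *standard steps* are:

1. If $x_e=0$, remove $e$ from $E'$.
2. If $x_e=1$, or if $e$ is ordinary and $x_e\ge\epsilon$, buy $e$, that is, move it from $E'$ to $F$.
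3. If $w\in W$ has $|\delta^+(w)|+|\delta_F^+(w)|\le b_w+\beta$, remove $w$ from $W$.

These steps preserve feasibility. If the polytope is still feasible when $E'$ becomes empty, then $F$ is $f$-connected and has out-degrees at most $b_v+\beta$.

Call $x$ *stuck* if $E'\ne\emptyset$ and no standard step applies. Following [1], define the total *spare* as $\sigma=\sum_{e\in E_W}(1-x_e)$. If $x$ is stuck, then $0<x<1$, ordinary arcs have value below $\epsilon$, and $\sigma\ge(\beta+1)|W|$.

A set $X$ is *tight* if $s(X)=0$. Let $x(X,Y)$ be the total value of the arcs between $X\setminus Y$ and $Y\setminus X$. Intersecting supermodularity gives

$$
s(X)+s(Y)\ \ge\ s(X\cap Y)+s(X\cup Y)+x(X,Y)\qquad\text{whenever }X\cap Y\ne\emptyset. \tag{2}
$$

Without degree constraints the polytope is integral (Frank [3]). Hence there is a random set $T\subseteq E'$ such that $T\cup F$ is $f$-connected and $\Pr[e\in T]=x_e$ for all $e$. We call $T$ a *sample* of $x$. Samples are used only in the analysis.

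The next lemma is the usual uncrossing statement.

**Lemma 1 ([9, 10])** *Let $0<x<1$ be a basic solution of a system consisting of the cut constraints, the bounds $0\le x\le 1$, and $q$ further inequalities. Every maximal laminar family of tight sets has a subfamily $\mathcal L$ whose vectors $\chi_{\delta^-(S)}$ form a basis for the span of the vectors of all tight sets. Moreover $|E'|\le|\mathcal L|+q$.*

Such a family can be found in polynomial time. Given a laminar family of tight sets, divide $V$ and each member $S$ into blocks, namely its children and its remaining single vertices. For each block $B$ of $S$ and each $u\in S\setminus B$, compute the largest tight subset of $S\setminus B$ containing $u$, if there is one. By (2) it is a union of blocks, so it can be added if it is new. When no new set appears, the family is maximal.

We regard $\mathcal L\cup\{V\}$ as the nodes of a rooted tree. For $e\in E'$, let $\mathrm{top}(e)$ be the smallest node containing both ends of $e$, and let $\mathrm{bot}(e)$ be the smallest node containing its head.

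If these nodes coincide, then $e$ enters no member of $\mathcal L$ and is called *idle*. Otherwise $e$ is an *out-arc* of $\mathrm{top}(e)$ and an *in-arc* of $\mathrm{bot}(e)$. We write $\mathrm{In}(S)$ and $\mathrm{Out}(S)$ for these sets of arcs. The *degree* of a node counts its in-arcs and out-arcs once and its idle arcs twice.

**Lemma 2** *In the setting of Lemma 1:*

(a) *Every $S\in\mathcal L$ has $x(\mathrm{In}(S))-x(\mathrm{Out}(S))\in\mathbb Z$ and $|\mathrm{In}(S)|+|\mathrm{Out}(S)|\ge2$.*

(b) *At most $2q$ members of $\mathcal L$ have degree at least $3$. Together with $V$, they have total degree at most $6q$.*

(c) *If $E'\neq\emptyset$ then $q\geq1$.*

**Proof:** Summing over the children $C$ of $S$, we have

$$
\chi_{\delta^-(S)}-\sum_C\chi_{\delta^-(C)}=\chi_{\mathrm{In}(S)}-\chi_{\mathrm{Out}(S)}. \tag{3}
$$

The left side is non-zero by independence, and its product with $x$ is an integer by tightness. As $0<x<1$, (a) follows.

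The degrees sum to $2|E'|$, so $\deg(V)+\sum_{S\in\mathcal L}(\deg(S)-2)\le2q$. This gives (b), because $d\le3(d-2)$ for $d\ge3$.

If $q=0$ then $\deg(V)=0$. Any arc entering a maximal member of $\mathcal L$ is an out-arc of $V$, so $\mathcal L$ and $E'$ are both empty. This proves (c). ∎

### 1.5 Organization

Section 2 treats arborescences and proves Theorems 1 and 2. Section 3 proves Theorem 3 and can be read independently of Section 2.

## 2 Minimum-cost arborescences with additive degree error

Call a non-empty set *closed* if it avoids $r$ and no arc of $F$ enters it. The cut constraints say that $x(\delta^-(X))\ge1$ for every closed $X$.

A *core* is a minimal closed set. Cores are strongly connected in $F$, so a closed set contains every core it meets. Every vertex is $F$-reachable from $r$ or from some core.

The *territory* $A(D)$ of a core $D$ consists of the vertices that are $F$-reachable from $D$, but from no other core and not from $r$. Territories are disjoint, and $D\subseteq A(D)$.

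We keep a partition of $V$ into *classes*, initially singletons. Each class has an *anchor*, either $r$ or a core, from which all its vertices are $F$-reachable. Distinct classes have distinct anchors. Hence $A(D)$ lies in the class anchored at $D$. Whenever $F$ grows, we replace each anchor by $r$ or by a current core from which it is reachable, and merge classes that receive the same anchor.

Fix an integer $\kappa\ge2$, and put $\epsilon=1/(30\kappa)$ and $\beta=3$. A vertex $v$ in a class of size $m$ has weight

$$
\omega(v)=1/\epsilon+3\left(\lfloor\log_\kappa n\rfloor-\lfloor\log_\kappa m\rfloor\right).
$$

Weights are at least $1/\epsilon$ and never increase. In each iteration we compute a basic solution $x$ of $P(E',F,W)$ that minimizes the *weighted cost* $\sum_{e\in E'}\omega(\mathrm{head}(e))\,c_ex_e$. Ties are broken by minimizing $x(E')$.

Suppose $x$ is stuck. A core $D$ is *simple* if it is tight and is entered by exactly two arcs of $E'$, a $W$-arc $e_D$ and an ordinary arc. Put $\theta_D=1-x_{e_D}<\epsilon$. A simple core $D$ is:

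- *crowded* if a $W$-arc other than $e_D$ has its head in $A(D)$;
- *busy* if $e_D$ enters a closed set $X$ that contains another core and has $x(\delta^-(X)\setminus\{e_D\})<\frac12$;
- *usable* if it is neither crowded nor busy.

A *detour* for $D$ is a path of ordinary and bought arcs that ends in $D$, starts outside $A(D)$, and has all its other vertices in $A(D)$. Let $p(D)$ be the least cost of a detour, counting bought arcs as free. All these objects can be found by shortest path and minimum cut computations.

**Claim 1** *If $x$ is stuck, then for some $w\in W$ the usable cores $D$ with $e_D\in\delta^+(w)$ satisfy $\sum\theta_D\ge\frac12$.*

While $E'\neq\emptyset$, the algorithm performs a standard step if it can. Otherwise it performs the following step.

4. Take $w$ as in Claim 1, and a set $R$ of its usable cores with $\frac12-\epsilon<\sum_{D\in R}\theta_D\le\frac12$.
   - (a) Set aside the $\kappa$ cores of $R$ with the largest classes. Among the others, let $D^*$ minimize $p(D)$.
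   - (b) Buy a cheapest detour for $D^*$, and buy $e_D$ for every $D\in R\setminus\{D^*\}$.
   - (c) Give the classes of all cores in $R\setminus\{D^*\}$ one common new anchor, from which $w$ is reachable.

At the end it outputs any arborescence in $F$. We first derive Theorem 1 from the claim.

**Lemma 3** *Every usable core $D$ satisfies $\theta_D\,p(D)\le\sum c_gx_g$, where the sum is over the ordinary arcs $g$ with head in $A(D)$.*

**Proof:** Let $d(u)$ be the distance from $u$ to $D$ along ordinary and bought arcs with heads in $A(D)$, bought arcs having length zero. For $0\le\rho<p(D)$, the set $X_\rho=\{u:d(u)\le\rho\}$ is closed and lies in $A(D)$.

Since $D$ is not crowded, $e_D$ is the only $W$-arc that can enter $X_\rho$. So ordinary arcs of total value at least $\theta_D$ enter it. An ordinary arc $g$ enters $X_\rho$ only for $\rho$ in an interval of length at most $c_g$. Integrating over $\rho$ proves the lemma, and also shows that a detour exists. ∎

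**Lemma 4** *Every step keeps $P(E',F,W)$ feasible. No step increases the sum of $c(F)$ and the minimum weighted cost.*

**Proof:** Buying an arc of value at least $\epsilon$ is paid for by its own term in the weighted cost. This settles the standard steps, and also the purchase of the arcs $e_D$ in Step 4. After Step 4, give $e^*=e_{D^*}$ the value $\frac12$, and keep the values of all other undecided arcs.

*Degrees.* The detour adds only ordinary arcs. The left side of the constraint at $w$ changes by

$$
\sum_{D\in R\setminus\{D^*\}}\theta_D-\left(\tfrac12-\theta_{D^*}\right)\le0 .
$$

*Cuts.* Let $X$ be closed after the step. It was closed before, and its incoming value is unchanged unless $e^*$ enters it. Suppose $e^*$ does. Then $X$ contains $D^*$, the whole detour, and every vertex from which the start of the detour is $F$-reachable. The start lies outside $A(D^*)$ and $r\notin X$, so $X$ contains another of the old cores. Since $D^*$ was not busy, the other arcs entering $X$ have total value at least $\frac12$.

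*Cost.* Let $R'$ consist of the cores of $R$ other than $D^*$ and those set aside. Then

$$
\sum_{D\in R'}\theta_D>\tfrac12-(\kappa+2)\epsilon>\tfrac13,\qquad\text{and so}\qquad p(D^*)\le3\sum_{D\in R'}\theta_D\,p(D).
$$

The class of each $D\in R'$ is merged with $\kappa$ classes that are at least as large. Thus every weight in $A(D)$ falls by at least $3$. The ordinary arcs with heads in these territories remain undecided and keep their values. By Lemma 3, the fall in their weighted cost is at least $p(D^*)$. ∎

Every iteration shrinks $E'$ or $W$, so the algorithm runs in polynomial time. By Lemma 4, its output has out-degrees at most $b_v+3$ and cost at most $(30\kappa+3\log_\kappa n)\cdot\mathrm{FRAC}$. Taking $\kappa=\lceil\sqrt{\log n}\,\rceil+1$ proves the first statement of Theorem 1.

### 2.1 Counting usable cores: Proof of Claim 1

Apply Lemmas 1 and 2 with $q=|W|$. In particular, $W\ne\emptyset$. Every $S\in\mathcal L$ is closed and has $x(\delta^-(S))=1$.

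By the tie-breaking rule, every arc enters a tight set, since otherwise its value could be lowered. As $\mathcal L$ spans the tight sets, no arc is idle.

We may assume that the leaves of $\mathcal L$ are exactly the cores. To see this, let $S$ be the smallest node containing a core $D$. Every arc entering $D$ is an in-arc of $S$, so $S\neq V$. These arcs have total value at least $1$, so $\delta^-(D)=\delta^-(S)$. Replacing $S$ by $D$ keeps both laminarity and the basis.

Let $\Lambda$ be the number of cores, and let $\Theta$ be the total value of the ordinary arcs that enter cores.

Call $S\in\mathcal L$ a *junction* if $S\cap W$ is non-empty and differs from $C\cap W$ for every child $C$. The sets $S\cap W$ of the junctions are distinct and form a laminar family. Hence there are at most $2|W|-1$ junctions.

Let $t$ be the number of members of $\mathcal L$ that are neither leaves nor junctions. Such a member $S$ has a child $C$ with $(S\setminus C)\cap W=\emptyset$. The sets $\delta^-(C)$ and $\delta^-(S)$ are different and both have value $1$, so some arc goes from $S\setminus C$ to $C$. This is an ordinary out-arc of $S$. Therefore $t\le|E_O|$, and Lemma 1 gives

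$$
|E_W|\le\Lambda+3|W|-1-(|E_O|-t).
$$

Since $\Lambda\le x(E_W)+\Theta$, it follows that

$$
\sigma\le3|W|-1+\Theta-(|E_O|-t). \tag{4}
$$

As $\sigma\ge4|W|$, we obtain $\Theta\ge|W|$. We now count the ordinary arcs that enter cores which are not usable.

1. **Cores that are not simple.** Two ordinary arcs cannot have total value $1$. So a non-simple core entered by an ordinary arc has degree at least $3$. By Lemma 2(b), at most $6|W|$ ordinary arcs enter such cores.

2. **Crowded cores.** For the same reason, at most $2|W|$ cores are entered by no $W$-arc. Since $|E_W|\le\Lambda+3|W|$, at most $5|W|$ of the $W$-arcs enter no core. The territory of a crowded core contains the head of one of these arcs. So at most $5|W|$ cores are crowded.

3. **Busy cores.** Take a sample $T$ of $x$ and an arborescence in $T\cup F$. Let $D$ be busy, with witness $X$ containing another core $D'$. With probability more than $\frac12$, no arc of $T$ other than $e_D$ enters $X$. In that event, the tree path from $r$ to a vertex of $D'$ uses $e_D$.

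   If this path has a $W$-arc after $e_D$, charge $D$ to the tail of the first one. Otherwise charge $D$ to an ordinary arc by which the path enters $D'$ after $e_D$. In both cases, $e_D$ is the last $W$-arc on the tree path to the charged object. Hence nothing is charged twice.

   The expected number of objects that can be charged is $|W|+\Theta$. So at most $2(|W|+\Theta)$ cores are busy.

In all, at most $13|W|+2\Theta\le15\Theta$ ordinary arcs enter cores that are not usable. Their total value is at most $15\epsilon\Theta\le\Theta/2$. The usable cores therefore have $\sum\theta_D\ge\Theta/2\ge|W|/2$, and averaging over $W$ proves the claim. ∎

**The guarantee $b_v+2$.** Use the unweighted costs, the same tie-breaking rule, $\epsilon=1/n$ and $\beta=2$. The proof of (4) did not use the values of these parameters. Since $t<n$, a stuck solution would have

$$
\Theta\le|E_O|/n<1+(|E_O|-t),
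$$

and hence $\sigma<3|W|$. This contradicts $\sigma\ge(\beta+1)|W|$. So a standard step always applies, and the total cost is at most $n\cdot\mathrm{FRAC}$. This completes the proof of Theorem 1. ∎

### 2.2 Integrality gap

**Proof of Theorem 2:** We use the graph of [1]. For $d>C+1$, take a complete $d$-ary out-tree of depth $d+1$ rooted at $r$, with arcs of cost $0$. Number its $M=d^{d+1}$ leaves from left to right. Let $\ell(v)$ be the last leaf in the subtree of $v$.

Add the path $r,1,2,\dots,M$, with arcs of cost $1$. For each internal vertex $v\ne r$, add an arc $(\ell(v),v)$ of cost $0$, and put $b_v=d-C-1$. All other vertices get the bound $n$.

The added arcs form a second arborescence. Giving them value $(C+1)/d$, and giving the tree arcs value $1-(C+1)/d$, is feasible. Thus $\mathrm{FRAC}\le(C+1)M/d$. Also $\mathrm{FRAC}>0$, since a solution of cost zero would need value $1$ on every tree arc.

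Let $I$ be an arborescence with out-degrees at most $b_v+C$. At most $d(d-1)^d\le M/2$ leaves have their entire tree path in $I$. Let $j$ be any other leaf, and let $(u,v)\notin I$ be an arc on its tree path.

Consider the set of vertices $z$ in the subtree of $v$ with $\ell(z)\ge j$. The only arcs entering it are $(u,v)$ and the path arc into $j$. So $I$ contains that path arc. Hence

$$
c(I)\ \ge\ \frac M2\ \ge\ \frac{d}{2(C+1)}\cdot\mathrm{FRAC}.
$$

Finally, $n\le2d^{d+1}$ gives $d=\Omega(\log n/\log\log n)$. ∎

## 3 General connectivity requirements with additive degree error

We now prove Theorem 3. For general $f$, the detours are read off the laminar family. Put $\epsilon=1/(340k)$ and $\beta=4$.

The algorithm works in phases. It keeps a set $H$ of arcs that have received a detour in the current phase, and two numbers $N$ and $\Psi$. Initially $H=\emptyset$ and $N=\Psi=\infty$. In each iteration, $x$ is a basic solution minimizing $\sum_{e\in E'}c_ex_e$ over $P(E',F,W)$ with the extra constraint

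$$
\sum_{e\in E_W\setminus H}(1-x_e)\le\Psi. \tag{5}
$$

The standard steps preserve (5).

Suppose $x$ is stuck. Then $W\ne\emptyset$ by Lemma 2(c), because (5) involves no variables when $W=\emptyset$. Compute $\mathcal L$ as in Lemma 1, with $q=|W|+1$. By Lemma 2(a), a member of $\mathcal L$ of degree $2$ has no idle arc and is of one of three types:

- a *sink*, with two in-arcs of total value $1$;
- a *source*, with two out-arcs of total value $1$;
- a *passing node*, with one in-arc and one out-arc of equal value.

A *relay* is a passing node whose two arcs are ordinary. A *strand* is a maximal sequence $P=(g_1,\dots,g_h)$ of ordinary non-idle arcs in which each $\mathrm{bot}(g_i)=\mathrm{top}(g_{i+1})$ is a relay. Strands are disjoint, and the arcs of $P$ have a common value $\theta_P<\epsilon$.

Call $P$ *regular* if $\mathrm{top}(g_1)$ is a source and $\mathrm{bot}(g_h)$ is a sink. In that case, let $e'_P$ be the other out-arc of the source, and let $e_P$ be the other in-arc of the sink. Both have value $1-\theta_P$, so both are $W$-arcs. Distinct regular strands have distinct arcs $e_P$.

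A regular strand is *busy* if $e_P$ enters a set $X$ with $X\cap W\ne\emptyset$ and $s(X)<\frac12$. This can be tested by submodular minimization. A regular strand is *usable* if it is not busy, $e_P\notin H$, and $c(P)\le20\cdot\mathrm{FRAC}/\sigma$.

**Claim 2** *Suppose that $x$ is stuck, its cost is at most FRAC, and $|H|\le8\sigma$. Then for some $w\in W$ the usable strands $P$ with $e_P\in\delta^+(w)$ satisfy $\sum\theta_P\ge\frac12$.*

When $x$ is stuck, the algorithm performs the next two steps with this same $x$.

4. If $\sigma<N/2$, start a new phase: set $H\leftarrow\emptyset$ and $N,\Psi\leftarrow\lceil\sigma\rceil$.
5. Take $w$ as in Claim 2, a set $R$ of its usable strands with $\frac14\le\sum_{P\in R}\theta_P\le\frac12$, and any $P^*\in R$.
   - (a) Buy the arcs of $P^*$, and buy $e_P$ for every $P\in R\setminus\{P^*\}$.
   - (b) Add $e_{P^*}$ to $H$, and decrease $\Psi$ by $\frac14$.

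The next lemma shows that a bought strand can replace $e_P$ in every cut that avoids the tail of $e'_P$.

**Lemma 5** *Let $P$ be regular. Suppose that $X$ contains the head of $e_P$, does not contain the tail of $e'_P$, and is entered by no arc of $P$. Then $s(X)\ge1-\theta_P$.*

**Proof:** Write $\theta=\theta_P$, and suppose $s(X)<1-\theta$. Let $Q\in\mathcal L$ be a node of degree $2$ that meets $X$. Let $Y$ be the union of $X\cap Q$ and the children of $Q$ that meet $X$. Repeated use of (2) gives $0\le s(Y)\le s(X)$. Hence $s(Y)\not\equiv-\theta\pmod1$.

The children of $Q$ are tight, and $Q$ has no idle arc. Therefore, modulo $1$,

$$
s(Y)\equiv x\big(\{e\in\mathrm{In}(Q):\mathrm{head}(e)\in X\}\big)-x\big(\{e\in\mathrm{Out}(Q):\text{both ends of $e$ lie in }Y\}\big).
$$

At the sink, $e_P$ contributes $1-\theta$, so the head of $g_h$ must lie in $X$. Since $g_h$ does not enter $X$, its tail lies in $X$ too.

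At a relay whose out-arc has both ends in $X$, the congruence forces the head of the in-arc into $X$, and hence also its tail. Continuing in this way, both ends of $g_1$ lie in $X$. At the source, the congruence then forces both ends of $e'_P$ into $Y$.

Thus the head of $e'_P$ lies in a child $C_1$ of the source that meets $X$. Its tail is not in $X$, so it lies in another child $C_2$ that meets $X$. Put $X'=X\cup C_1$. The arc $e'_P$ goes from $C_2\setminus X'$ to $X'\setminus C_2$, so (2) gives

$$
s(X)\ge s(X')\ge x(X',C_2)\ge1-\theta .
$$

This is a contradiction. ∎

**Proof of Theorem 3, given Claim 2:** Step 4 keeps $x$ feasible. After Step 5, lower the value of $e^*=e_{P^*}$ by $\sum_{P\in R\setminus\{P^*\}}\theta_P$, which is at most $\frac12$. The left sides of the degree constraints are then unchanged. The left side of (5) falls by $\sum_{P\in R}\theta_P\ge\frac14$.

Let $X$ be a set entered by $e^*$. There are three cases.

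- If an arc of $P^*$ enters $X$, buying it adds $1-\theta_{P^*}\ge\frac12$ to $s(X)$.
- If $X$ meets $W$, then $s(X)\ge\frac12$, because $P^*$ is not busy.
- Otherwise $s(X)\ge\frac12$ by Lemma 5.

So the LP remains feasible, and its value never exceeds FRAC. Every iteration shrinks $E'$ or $W$. The running time and the degree guarantee follow.

Feasibility implies $\Psi\ge0$, so a phase executes Step 5 at most $4N$ times. Whenever Step 5 is reached we have $\sigma\ge N/2$. Thus $|H|\le4N\le8\sigma$, as Claim 2 requires. Each bought strand costs at most $40\cdot\mathrm{FRAC}/N$, so the strands of one phase cost at most $160\cdot\mathrm{FRAC}$.

The first phase has $N\le|E'|\le3n+1$. A stuck solution has $\sigma\ge5$, so each later phase has $5\le N\le0.6N_{\rm old}$. Hence there are $O(\log n)$ phases.

Every other bought arc has value at least $\epsilon$ when it is bought, and its purchase lowers the LP value by at least $\epsilon$ times its cost. These arcs cost at most $\mathrm{FRAC}/\epsilon$ in total. The output therefore costs at most $(340k+O(\log n))\cdot\mathrm{FRAC}$. ∎

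### 3.1 Token assignment: the total value of the strands

**Lemma 6** *Let $x$ be stuck, and let $\Theta=\sum_P\theta_P$, summed over all strands. Then*

$$
\sigma\le4|W|+\Theta. \tag{6}
$$

**Proof:** Give each $S\in\mathcal L$ one token for each in-arc and one for each ordinary out-arc. Unless $S$ is a relay, give it a further $x(\mathrm{In}(S))$ tokens. Let $a(S)$ be its number of tokens minus $2$.

At most $|E_W|+2|E_O|+x(E_W)+\Theta$ tokens are given out, and $|\mathcal L|\ge|E'|-|W|-1$. Hence

$$
\sum_{S\in\mathcal L}a(S)\le\Theta-\sigma+2|W|+2 .
$$

It suffices to show that this sum is at least $2-2|W|$. Let $\alpha(S)$ be the sum of $a$ over the subtree of $S$, and call $S$ *marked* if it meets $W$.

1. **Unmarked nodes satisfy $\alpha(S)\ge x(\delta^-(S))\ge1$.** All out-arcs in the subtree are ordinary. By Lemma 2(a), each node $Q$ of the subtree, relay or not, has $a(Q)\ge x(\mathrm{In}(Q))-x(\mathrm{Out}(Q))$. By (3), these differences sum to $x(\delta^-(S))$, which is a positive integer.

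2. **Marked nodes satisfy $\alpha(S)\ge2-2|S\cap W|$.** Suppose $S$ has $j$ marked children, and $z$ vertices of $S\cap W$ lie in no child. Let $U$ be the sum of $x(\delta^-(D))$ over the unmarked children $D$. By induction, it is enough to show that $a(S)+U+2(j+z)\ge2$.

   Since $a(S)\ge-2$, this holds when $j+z\ge2$. So let $j+z=1$; we need $a(S)+U\ge0$. If no out-arc of $S$ is a $W$-arc, then $a(S)\ge0$.

   Otherwise $U\ge1$, because every $W$-arc in $\mathrm{Out}(S)$ enters an unmarked child. If $S$ also has an in-arc or an ordinary out-arc, then $a(S)\ge-1$, and we are done.

   In the remaining case, $x(\mathrm{Out}(S))$ is a positive integer and all out-arcs enter unmarked children. We show that $U\geq2$.
   - If $j=0$, then (3) gives $U=x(\delta^-(S))+x(\mathrm{Out}(S))\ge2$.
   - If $j=1$, the marked child $C$ has $\delta^-(C)\subseteq\delta^-(S)$. The inclusion is strict by independence, so the two integer values differ by at least $1$. Then (3) gives $U=x(\delta^-(S))-x(\delta^-(C))+x(\mathrm{Out}(S))\ge2$.

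Summing over the maximal members of $\mathcal L$, and using $|W|\ge1$, completes the proof. ∎

### 3.2 Counting usable strands: Proof of Claim 2

To bound the number of busy strands, we need a fact about set families. Call a member of a family *extremal for $w$* if it is maximal among the members that avoid the element $w$.

**Lemma 7** *Let $\mathcal F$ be a family of non-empty subsets of an $m$-element set, where $m\ge1$. Suppose $\mathcal F$ contains the union and the intersection of any two of its members that meet. Then at most $2m-2$ members are extremal for some element.*

**Proof:** We use induction on $m$. There is nothing to prove unless some member is a proper subset of the ground set. Let $X$ be a maximal such member, and let $B$ be its complement. Let $\mathcal F_X$ and $\mathcal F_B$ consist of the members contained in $X$ and in $B$, with ground sets $X$ and $B$.

Let $Y\notin\{X,B\}$ be extremal for $w$. Suppose first that $Y\subset B$. If $w\in B$, then $Y$ is extremal for $w$ in $\mathcal F_B$. If $w\in X$, then $Y$ is maximal in $\mathcal F_B$, and so is extremal there for any element of $B\setminus Y$.

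Now suppose that $Y$ meets $X$. By the maximality of $X$, either $Y\subset X$ or $Y\supset B$. In both cases $w\in X$, since otherwise $X$ would be a larger member avoiding $w$.

The set $Y\cap X$ is extremal for $w$ in $\mathcal F_X$, because a larger member avoiding $w$ could be united with $Y$. It also determines $Y$. Indeed, if $Z\subset X$ is extremal for an element of $X$, then $Z\cup B\notin\mathcal F$.

So there are at most $(2|X|-2)+(2|B|-2)+2=2m-2$ extremal members. ∎

**Lemma 8** *At most $6k|W|$ regular strands are busy.*

**Proof:** Let $T$ be a sample of $x$. Call $X$ *$T$-tight* if exactly $f(X)$ arcs of $T\cup F$ enter it. By (2), the union and the intersection of two $T$-tight sets that meet are $T$-tight. Hence Lemma 7 applies, on the ground set $W$, to the family of non-empty sets $X\cap W$ with $X$ $T$-tight.

Suppose a $W$-arc $(w,v)\in T$ enters a $T$-tight set that meets $W$. Enlarge that set to a maximal $T$-tight set $\hat X$ avoiding $w$. Then $\hat X\cap W$ is extremal for $w$. Moreover, $\hat X$ is the union of all $T$-tight sets having this intersection with $W$.

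There are thus fewer than $2|W|$ possible sets $\hat X$. Each is entered by at most $k$ arcs of $T$. So $T$ contains at most $2k|W|$ arcs $(w,v)$ of this kind.

Now let $P$ be busy, with witness $X$. The slack of $X$ in $T\cup F$ is a non-negative integer with mean $s(X)<\frac12$. So with probability at least $\frac12-\epsilon\ge\frac13$, the set $X$ is $T$-tight and $e_P\in T$. Taking expectations proves the lemma. ∎

**Proof of Claim 2:** Since $\sigma\ge5|W|$, Lemma 6 gives $\Theta\ge\sigma/5$. We bound the contribution of the strands that are not usable.

1. **Irregular strands.** One end of such a strand is $V$, a node of degree at least $3$, or a passing node whose other arc is a $W$-arc of value below $\epsilon$. By Lemma 2(b), the first two possibilities account for at most $6(|W|+1)\le3\sigma$ strands. There are at most $2\sigma$ $W$-arcs of value below $\epsilon$, and each accounts for at most two strands. So at most $7\sigma$ strands are irregular.

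2. **Busy strands, and strands with $e_P\in H$.** There are at most $6k|W|\le2k\sigma$ of the first kind, and at most $8\sigma$ of the second.

3. **Expensive strands.** We have $\sum_P\theta_Pc(P)\le\mathrm{FRAC}$. So the strands with $c(P)>20\cdot\mathrm{FRAC}/\sigma$ contribute at most $\sigma/20$ to $\Theta$.

The first two items cover at most $17k\sigma$ strands, which contribute at most $17k\sigma\epsilon=\sigma/20$. The usable strands therefore contribute at least

$$
\frac{\sigma}{5}-\frac{\sigma}{20}-\frac{\sigma}{20}=\frac{\sigma}{10}\ge\frac{|W|}{2}.
$$

Averaging over $W$ proves the claim, and with it Theorem 3. ∎

## Concluding Remarks

Our errors $+3$ and $+4$ are each one more than the guarantees without costs in [1] and [11]. The extra unit is what makes $\Theta$ proportional to $|W|$ in (4) and (6). We leave open whether it can be saved at polylogarithmic cost. We also leave open whether the term $k$ in Theorem 3 is necessary; it arises only from Lemma 8.
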